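# The Zero-Flow Criterion: Exact Tail Threshold and Sharp Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-flow criterion compares two distributions by checking whether the rectified-flow velocity between them vanishes at $t=1/2$. It is known to be valid when both characteristic functions are zero-free, or when both laws are sub-exponential. This paper determines which tail bounds make it valid and what a small velocity implies. First, we prove an identification theorem that contains both known cases and requires only a first moment of the second law. Second, for a normalized law with tail at most $e^{-w(r)}$ in $\mathbb R^d$, we show that the largest Wasserstein distance compatible with a midpoint velocity of norm $\varepsilon$ is $d/(d+\Lambda)$ up to absolute constants, where $\Lambda=\int_1^\infty\min\{w(r),\log(1/\varepsilon)\}r^{-2}\,dr$. This holds for every dimension, nondecreasing $w$ and $\varepsilon\in[0,1]$. In particular, when $\int_1^\infty w(r)r^{-2}dr<\infty$, smooth densities with disjoint supports can have exactly zero flow. Third, we obtain the same sharp rate for the conditional criterion used to train encoders.

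## 1. Introduction

Flow matching and rectified flow (Lipman et al., 2023; Liu et al., 2023) regress a velocity field on straight segments drawn between two distributions. The field is usually integrated to produce samples, but it can also be inspected to compare the endpoints.

Wang et al. (2026a) introduced the *zero-flow criterion* for this purpose. Their main theorem says that, for independent endpoints, the velocity vanishes at $t=1/2$ exactly when the endpoints have the same law. Its proof assumes that neither characteristic function has a zero. Shlenskii et al. (2026) reach the same conclusion when both laws have sub-exponential tails. To cover general laws, recent work compares the flow at times $t$ and $1-t$ all the way to the endpoints (Shlenskii et al., 2026; Wang et al., 2026b; English et al., 2026).

Two questions about the midpoint itself remain. How far does its validity extend? And since training makes a velocity small rather than zero, what does a small velocity certify? To our knowledge, neither a counterexample nor a stability bound has been given for the midpoint criterion. We answer both questions with a single logarithmic integral of the tail. Our contributions are as follows.

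- We prove identification under a condition on one of the two laws (Theorem 3.1). It contains both earlier theorems and covers new cases, such as all integrable laws with nonnegative coordinates.
- We determine the worst-case Wasserstein error up to absolute constants, jointly in the dimension, the tail and the size of the velocity (Theorem 3.2).
- We give a necessary and sufficient condition on coordinate tail bounds for the criterion to be valid (Corollary 3.3).
- We extend identification and sharp stability to encoders, with assumptions only on the marginal law of the target (Theorem 4.1).

## 2. Background

We write $\mathcal P_1$ for the probability measures on $\mathbb R^d$ with a finite first moment, $W_1$ for the 1-Wasserstein distance, and $\phi_P(\xi)=\int e^{i\langle\xi,x\rangle}dP(x)$. The closed Euclidean ball of radius $r$ about the origin is $B_r$. The volume $\omega_d$ of $B_1$ satisfies $\omega_d\le(2\pi e/d)^{d/2}$. We abbreviate $\mathbb E[Z\mathbf 1_E]$ to $\mathbb E[Z;E]$.

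### 2.1 Rectified Flow at the Midpoint

Let $X\sim P$ and $X'\sim Q$ be independent, with $P,Q\in\mathcal P_1$. Put $X_t=(1-t)X+tX'$ and $S=X+X'$. The rectified-flow velocity is $\mathbf v_t(z)=\mathbb E[X'-X\mid X_t=z]$. We measure it at the midpoint by
$$
D_1(P,Q)=\mathbb E\|\mathbf v_{1/2}(X_{1/2})\|,\qquad
D_2(P,Q)=\big(\mathbb E\|\mathbf v_{1/2}(X_{1/2})\|^2\big)^{1/2}.
$$
Then $D_1\le D_2$, and $D_2^2$ is the Midpoint Divergence of Shlenskii et al. (2026). By duality,
$$
D_1(P,Q)=\sup_{\|\psi\|\le1}\mathbb E\langle X'-X,\psi(S)\rangle, \tag{1}
$$
where $\psi$ ranges over measurable vector fields. The pair has *zero flow* if $D_1(P,Q)=0$. By exchangeability, $(P,P)$ has zero flow. We call $P$ *identified* if no other $Q\in\mathcal P_1$ has zero flow with $P$.

Independence gives
$$
\phi_P(\xi)\nabla\phi_Q(\xi)-\phi_Q(\xi)\nabla\phi_P(\xi)=i\,\mathbb E\big[(X'-X)e^{i\langle\xi,S\rangle}\big]. \tag{2}
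$$
By uniqueness of Fourier transforms, zero flow is equivalent to the vanishing of this Wronskian. This reduction is classical for constant-regression problems (Kagan et al., 1973), and it is the one used by Wang et al. (2026a).

### 2.2 Earlier Guarantees

Theorem 3.1 of Wang et al. (2026a) is stated without a hypothesis on the laws, but their Lemma B.1 divides by $\phi_P$ and $\phi_Q$. Wang et al. (2026b) make the zero-free assumption explicit. Appendix A shows that some hypothesis is necessary.

Theorem 3.1 of Shlenskii et al. (2026) instead assumes that both laws are sub-exponential. Wang et al. (2026b) bound $W_1^2$ by a discrepancy integrated over $t\in[0,1/2]$. That discrepancy uses the whole path, so their bound does not apply to $D_1$ or $D_2$.

### 2.3 Spectral Gaps and Lattices

Logarithmic tail integrals classically govern when a Fourier transform can vanish on an interval (Ingham, 1934; Levinson, 1940). Mitkovski and Poltoratski (2015) study when a positive measure is determined by its transform near the origin. Debnath and Sen (2020) give multivariate forms of Beurling's strengthening of Levinson's theorem. Besides textbook complex analysis, we use three results.

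**Levinson's theorem** (Levinson, 1940; see Poltoratski, 2013, Theorem 7 of the arXiv version). Let $\sigma$ be a finite complex measure on $\mathbb R$ with $\int_0^\infty(1+r^2)^{-1}\log|\sigma|((r,\infty))\,dr=-\infty$. If its Fourier transform vanishes on an interval, then $\sigma=0$.

**Paley–Wiener–Schwartz theorem** (Hörmander, 1983, Theorem 7.3.1). If $F$ is entire on $\mathbb C^d$, integrable on $\mathbb R^d$, and $|F(z)|\le e^{a\|\operatorname{Im}z\|}$, then its Fourier transform vanishes outside $B_a$.

**Minkowski–Hlawka theorem** (Cassels, 1959, Chapter VI). If $\Delta>\omega_dr^d$, some lattice in $\mathbb R^d$ of covolume $\Delta$ has no nonzero point in $B_r$. For $d=1$ this is immediate.

## 3. Zero-flow Criterion and Tail Behaviour

### 3.1 When Zero Flow Identifies a Distribution

Call a unit vector $\theta$ *thin* for $P$ if
$$
\int_1^\infty\log\frac1{\Pr(\langle\theta,X\rangle>r)}\,\frac{dr}{r^2}=\infty,
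$$
with $\log(1/0)=\infty$. This restricts only one tail of one projection. Let $V_P$ be the linear span of the thin directions. Let $U_P$ be the connected component of $\{\phi_P\ne0\}$ that contains the origin.

**Theorem 3.1 (Identification).** *Let $P\in\mathcal P_1$. If $U_P+V_P$ is dense in $\mathbb R^d$, then $P$ is identified.*

The proof is in Appendix B.1.

If $\phi_P$ is zero-free, then $U_P=\mathbb R^d$. If $P$ is sub-exponential, then $V_P=\mathbb R^d$. Both earlier theorems therefore follow, with their assumptions on $Q$ removed. The theorem also covers every integrable law on the nonnegative orthant, such as the law of a ReLU feature vector, because each negative coordinate direction is thin.

### 3.2 What a Small Flow Certifies

Let $w:[1,\infty)\to[0,\infty]$ be nondecreasing. No other regularity is assumed. Let $\mathcal P_w$ be the class of laws with
$$
\mathbb E\|X\|^2\le1,\qquad \Pr(\|X\|>r)\le e^{-w(r)}\quad\text{for all }r\ge1.
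$$
The first condition fixes the unit of length, since $D_1$, $D_2$ and $W_1$ all scale linearly. For $\varepsilon\in[0,1]$, define
$$
\Lambda_w(\varepsilon)=\int_1^\infty\frac{\min\{w(r),\log(1/\varepsilon)\}}{r^2}\,dr .
$$

**Theorem 3.2 (Sharp Stability).** *There are absolute constants $c,C>0$ such that the following hold for every $d\ge1$, every nondecreasing $w$ and every $\varepsilon\in[0,1]$.*

*(a) If $P\in\mathcal P_w$, $Q\in\mathcal P_1$ and $D_1(P,Q)\le\varepsilon$, then*
$$
W_1(P,Q)\le C\,\frac{d}{d+\Lambda_w(\varepsilon)} .
$$

*(b) If $\Lambda_w(\varepsilon)<\infty$, there are $P,Q\in\mathcal P_w$ with $D_2(P,Q)\le\varepsilon$ and*
$$
W_1(P,Q)\ge\operatorname{dist}(\operatorname{supp}P,\operatorname{supp}Q)\ge c\,\frac{d}{d+\Lambda_w(\varepsilon)} .
$$
*Both laws have densities, which are smooth when $\varepsilon=0$.*

The proof is in Appendices B.2–B.5.

The upper bound uses the weaker norm and no tail assumption on $Q$. The lower bound uses the stronger norm and imposes the tail bound on both laws. Neither choice therefore affects the rate. Evaluating $\Lambda_w$ for small $\varepsilon$ gives the following orders, each capped at 1.

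| Tail of $P$ | $w(r)$ | Worst-case $W_1(P,Q)$ |
|---|---|---|
| Supported in $B_1$ | $\infty$ | $d/\log(1/\varepsilon)$ |
| Gaussian type | $r^2$ | $d/\sqrt{\log(1/\varepsilon)}$ |
| Exponential | $r$ | $d/\log\log(1/\varepsilon)$ |
| Slightly heavier | $r/\log(er)$ | $d/\log\log\log(1/\varepsilon)$ |
| Stretched exponential | $\sqrt r$ | $1$, even at $\varepsilon=0$ |

For data in the unit ball, the velocity norm needed to certify a small error $W_1\le\delta$ is thus $e^{-\Theta(d/\delta)}$. In particular, the Wasserstein bound of Wang et al. (2026b) has no analogue at the midpoint, with any Hölder exponent.

**The idea behind the upper bound** is to enlarge, in stages, a ball of frequencies on which $\phi_Q-\phi_P$ is small. Suppose the error is $e^{-k}$ and the mass beyond radius $r$ is at most $e^{-2k}$. Truncating at that scale makes both characteristic functions entire. We can then integrate (2) along a complex circle that avoids their troublesome zeros, and extend the resulting estimate by analytic continuation. The radius grows by a multiple of $k/r$, while the error worsens to $e^{-k/4}$. These gains sum to a multiple of $\Lambda_w(\varepsilon)$.

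For the lower bound, we sample one band-limited density on two cosets of a lattice.

### 3.3 The Tail Threshold

Together, the two theorems decide which coordinate tail bounds guarantee identification.

**Corollary 3.3 (Exact Threshold).** *Let $w_j^+,w_j^-:[1,\infty)\to[0,\infty]$ be nondecreasing, for $j=1,\dots,d$. Consider all $P\in\mathcal P_1$ whose coordinates satisfy $\Pr(\pm X^{(j)}>r)\le e^{-w_j^\pm(r)}$ for $r\ge1$. Every such $P$ is identified if and only if*
$$
\int_1^\infty\frac{w_j^+(r)+w_j^-(r)}{r^2}\,dr=\infty\quad\text{for every }j .
$$

The proof is in Appendix B.6. For example, the tail bound $e^{-r/\log(er)}$ guarantees identification, whereas $e^{-r/\log^2(e^2r)}$ does not. Having all moments finite is not enough.

## 4. Application: Sufficient Encoders

Let $X\in\mathbb R^d$ be an integrable target, $Y$ a feature and $f$ a measurable encoder. Both $Y$ and $f(Y)$ take values in standard Borel spaces. Let $P_y$ be the law of $X$ given $Y=y$, and $Q_y$ its law given $f(Y)=f(y)$. The encoder is *sufficient* if $X$ and $Y$ are conditionally independent given $f(Y)$, that is, if $P_Y=Q_Y$ almost surely.

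The conditional velocity in Theorem 3.4 of Wang et al. (2026a) is the rectified-flow velocity from $P_y$ to $Q_y$. We measure it by
$$
\mathcal E(f)=\mathbb E\,D_1(P_Y,Q_Y).
$$
Their proof needs zero-free characteristic functions for these conditional laws, one of which changes with $f$. The following hypotheses involve neither $Y$ nor $f$.

**Theorem 4.1 (Conditional Zero Flow).** *There are absolute constants $c',C'>0$ such that the following hold for all $d$, $w$ and $\varepsilon$ as in Theorem 3.2.*

*(a) If the thin directions of the law of $X$ span $\mathbb R^d$, then $\mathcal E(f)=0$ if and only if $f$ is sufficient.*

*(b) If the law of $X$ is in $\mathcal P_w$ and $\mathcal E(f)\le\varepsilon$, then*
$$
\mathbb E\,W_1(P_Y,Q_Y)\le C'\frac d{d+\Lambda_w(\varepsilon)} .
$$

*(c) If $\Lambda_w(\varepsilon)<\infty$, there are $X$ with law in $\mathcal P_w$ and a fair bit $Y$, which is a function of $X$, for which the constant encoder satisfies*
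$$
D_2(P_y,Q_y)\le\varepsilon,\qquad W_1(P_y,Q_y)\ge c'\frac d{d+\Lambda_w(\varepsilon)}\qquad(y=0,1).
$$

The proof is in Appendix B.7. By (a), the criterion certifies sufficiency for every bounded or nonnegative target. By (c), on the other side of the threshold, an encoder can have zero flow while discarding a feature that the target determines exactly.

## 5. Limitations

Corollary 3.3 characterizes classes defined by tail bounds. We do not characterize all individual identified laws, and the hypothesis of Theorem 3.1 is only claimed to be sufficient. Theorem 3.2 uses a second moment and a radial tail bound for $P$, and its constants are not optimized.

All results concern population velocities. The quantity $\mathcal E(f)$ evaluates the velocity at midpoints of the conditional pair $(P_y,Q_y)$. The training loss of Wang et al. (2026a) draws the second endpoint from the marginal law instead. The two sampling schemes agree for the constant encoder in Theorem 4.1(c), but not in general.

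## 6. Conclusion and Future Works

One logarithmic integral decides whether a tail bound makes the zero-flow criterion valid. Truncated at $\log(1/\varepsilon)$, the same integral gives the exact order of the Wasserstein error in every dimension, for both distributions and encoders. A natural next step is the sharp rate when only one tail of each coordinate is thin.

## Appendix A. An Illustrative Example of Zero Flow between Different Laws

Write $\operatorname{sinc}x=(\sin x)/x$. The density $p(x)=\frac3{2\pi}\operatorname{sinc}^4x$ has a characteristic function $m$ supported in $[-4,4]$. Set
$$
p_\pm(x)=(1\pm\cos9x)\,p(x).
$$
Their Fourier transforms are $m\pm g$, where $g(\xi)=\frac12\big(m(\xi-9)+m(\xi+9)\big)$ is supported in $5\le|\xi|\le13$.

Since $g(0)=0$, the functions $p_\pm$ are distinct smooth probability densities, and they have finite variance. Their Wronskian is $2(gm'-mg')$, which vanishes because $m$ and $g$ have disjoint supports. By (2), they have zero flow.

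The device of distinct characteristic functions that agree near the origin is classical, as is their construction by lattice sampling used below (Feller, 1971, Chapters XV and XIX).

## Appendix B. Proofs

Throughout, $h=\phi_Q-\phi_P$ and $n=\log(1/\varepsilon)$. For a nondecreasing $w$, put
$$
q(s)=\inf\{r\ge1:w(r)\ge s\},\qquad\inf\emptyset=\infty .
$$
The function $q$ is nondecreasing and at least 1. By Fubini's theorem,
$$
\Lambda_w(\varepsilon)=\int_0^n\frac{ds}{q(s)}\le n. \tag{3}
$$

### B.1 Proof of Theorem 3.1

Suppose $(P,Q)$ has zero flow. By (2), $\phi_Q/\phi_P$ has zero gradient on the connected open set $U_P$. It equals 1 at the origin, so $h=0$ on $U_P$.

**Thin directions pass from $P$ to $Q$.** Let $\theta$ be thin for $P$, and put $A=\langle\theta,X\rangle$ and $A'=\langle\theta,X'\rangle$. Choose $M\ge1$ with $\Pr(|A|\le M)\ge1/2$ and $\mathbb E|A'|\le M$. For $r\ge2M$, zero flow implies that
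$$
Z=\frac{A'-A}{A+A'}\,\mathbf 1\{A+A'>2r\}
$$
has mean zero.

If $Z<0$, then $A>r$ and $-Z=1-2A'/(A+A')\le1+|A'|/r$. By independence, the negative part of $Z$ has mean at most $\frac32\Pr(A>r)$.

On the event $\{|A|\le M,\ A'>3r\}$, we have $A+A'>2r$ and $Z=1-2A/(A+A')\ge1/2$. So the positive part of $Z$ has mean at least $\frac14\Pr(A'>3r)$. The two means are equal, hence
$$
\Pr(A'>3r)\le6\Pr(A>r). \tag{4}
$$

**Zeros of $h$ extend along thin directions.** Fix $\xi\in\mathbb R^d$. The function $s\mapsto h(\xi+s\theta)$ is the Fourier transform of a complex measure $\sigma$, namely the image of $e^{i\langle\xi,x\rangle}(Q-P)(dx)$ under $x\mapsto\langle\theta,x\rangle$. By (4),
$$
|\sigma|((3r,\infty))\le7\Pr(A>r)\qquad(r\ge2M),
$$
so $\sigma$ satisfies the tail condition of Levinson's theorem. Consequently, if $h$ vanishes on an open set $O$, it vanishes on the open set $O+\mathbb R\theta$.

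Start from $O=U_P$ and apply this successively to a basis of $V_P$ made of thin directions. We obtain $h=0$ on $U_P+V_P$. Density and continuity give $h\equiv0$, so $Q=P$. ∎

### B.2 Band-limited Densities with Prescribed Tails

The next lemma adapts the product construction of Ingham (1934), keeping track of the dimension.

**Lemma B.1.** *Let $w:[0,\infty)\to[0,\infty)$ be nondecreasing and zero on $[0,1)$, with $\Lambda=\int_1^\infty w(r)r^{-2}dr<\infty$. There is a continuous probability density $p$ on $\mathbb R^d$, with $p(x)=O(\|x\|^{-2d-4})$, whose characteristic function vanishes outside $B_{16(d+\Lambda)}$ and which satisfies*
$$
\int\|x\|^2e^{2w(\|x\|/8)}p(x)\,dx\le64 .
$$

*Proof.* By (3) and monotonicity, $\sum_{k\ge1}1/q(k)\le\Lambda$. Let $N=\lceil\Lambda\rceil+d+2$, so that $N\le4(d+\Lambda)$. Define
$$
G(s)=\operatorname{sinc}^{2N}(s)\prod_{k\ge1}\operatorname{sinc}^2\big(s/q(k)\big),
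$$
where a factor with $q(k)=\infty$ equals 1. The product converges locally uniformly. Thus $G$ is even and entire, and $0\le G(s)\le\min\{1,|s|^{-2N}\}$ for real $s$. Since $|\operatorname{sinc}s|\le e^{|\operatorname{Im}s|}$, we also have $|G(s)|\le e^{4N|\operatorname{Im}s|}$.

Because $G$ is even, $G(s)$ with $s^2=z_1^2+\dots+z_d^2$ is an entire function of $z\in\mathbb C^d$. Moreover,
$$
(\operatorname{Im}s)^2=\tfrac12\big(|s^2|-\operatorname{Re}s^2\big)\le\|\operatorname{Im}z\|^2 .
$$
By the Paley–Wiener–Schwartz theorem, the probability density $p(x)\propto G(\|x\|)$ has a characteristic function supported in $B_{4N}$.

It remains to bound the integral. On $[0,1]$ we have $\operatorname{sinc}^2t\ge e^{-t}$. Hence $G\ge e^{-N-\Lambda}\ge e^{-2N}$ there, and
$$
\int_0^\infty s^{d-1}G(s)\,ds\ge e^{-2N}/d .
$$
For $s\ge e^2$, each integer $1\le k\le w(s/e)$ has $q(k)\le s/e$, so its factor in $G(s)$ is at most $e^{-2}$. Therefore
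$$
G(s)\le s^{-2N}e^{2-2w(s/e)}\le s^{-2N}e^{2-2w(s/8)} .
$$
For $s\le e^2$ we have $w(s/8)=0$. Splitting at $\|x\|=e^2$ and using $N\ge d+2$, the integral in the lemma is at most
$$
e^4+d\,e^{2N+2}\int_{e^2}^\infty s^{-N-1}\,ds=e^4+\frac{e^2d}{N}\le64 .\qquad∎
$$

### B.3 From a Small Velocity to Close Characteristic Functions

The first lemma handles bounded laws on the line. Its first step is a standard minimum-modulus estimate (Levin, 1964, Chapter I), which we prove in the form needed.

**Lemma B.2.** *Let $\mu,\nu$ be probability measures on $[-R,R]$ with $D_1(\mu,\nu)\le\eta$. For every $\ell>0$,*
$$
\sup_{s\in[-\ell,\ell]}|\phi_\nu(s)-\phi_\mu(s)|\le4\pi\ell\,\eta\,e^{100R\ell}.
$$

*Proof.* Both characteristic functions are entire, equal 1 at the origin, and are bounded by $e^{R|z|}$.

**A circle on which $\phi_\mu$ is not too small.** Let $z_1,\dots,z_m$ be the zeros of $\phi_\mu$ in $|z|<4\ell$, with multiplicity. Jensen's formula at radius $4e\ell$ gives $m\le4eR\ell$. Write
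$$
\phi_\mu=F\prod_{j=1}^m b_j,\qquad b_j(z)=\frac{4\ell(z-z_j)}{16\ell^2-\bar z_jz}.
$$
Then $F$ has no zeros in the open disc, $|F(0)|\ge1$, and $|F|\le e^{4R\ell}$ there by the maximum principle. Harnack's inequality for the nonnegative harmonic function $4R\ell-\log|F|$ gives $\log|F|\ge-8R\ell$ on $|z|\le2\ell$.

On $|z|=\rho\le2\ell$ we have $|b_j(z)|\ge|\rho-|z_j||/(6\ell)$. The average of the logarithm of this bound over $\rho\in[\ell,2\ell]$ is at least $-\log(12e)$. Since $8+4e\log(12e)<47$, there is $\rho\in[\ell,2\ell]$ with
$$
|\phi_\mu(z)|\ge e^{-47R\ell}\quad\text{on }|z|=\rho .
$$

**Integration along the circle.** Identity (2) holds for complex arguments. Conditioning on the sum bounds the Wronskian by $\eta e^{2R|z|}$. Hence $|(\phi_\nu/\phi_\mu)'|\le\eta e^{98R\ell}$ on the circle.

Let $\lambda$ be the value of $\phi_\nu/\phi_\mu$ at $z=\rho$. Integrate along arcs of length at most $2\pi\ell$, and multiply by $|\phi_\mu|\le e^{2R\ell}$. This gives
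$$
|\phi_\nu-\lambda\phi_\mu|\le2\pi\ell\,\eta\,e^{100R\ell}
$$
on the circle, and inside it by the maximum principle. At $z=0$ the same bound holds for $|1-\lambda|$. Since $|\phi_\mu|\le1$ on the real axis, the triangle inequality finishes the proof. ∎

For the rest of this subsection, assume $P\in\mathcal P_w$, $Q\in\mathcal P_1$ and $D_1(P,Q)\le\varepsilon$, with $0<\varepsilon\le1$. Put
$$
\tau(r)=\varepsilon+\Pr(\|X\|>r)^{1/2}.
$$

**Lemma B.3 (Tail Transfer).** *We have $\mathbb E\|X'\|\le4$, and for every $r\ge1$,*
$$
\mathbb E[\|X\|;\|X\|>8r]+\mathbb E[\|X'\|;\|X'\|>8r]\le9\tau(r).
$$

*Proof.* Take $\psi(s)=(s/\|s\|)\mathbf 1\{\|s\|>R\}$ in (1). Since $X'-X=S-2X$,
$$
\mathbb E[\|S\|;\|S\|>R]\le\varepsilon+2\,\mathbb E[\|X\|;\|S\|>R].
$$
With $R=0$ this gives $\mathbb E\|S\|\le3$, so $\mathbb E\|X'\|\le4$.

Now take $R=4r$. On $\{\|S\|>4r\}$ we have $2\|X\|\le\frac12\|S\|+2\|X\|\mathbf 1\{\|X\|>r\}$. Cauchy–Schwarz gives $\mathbb E[\|X\|;\|X\|>r]\le\Pr(\|X\|>r)^{1/2}$. Therefore
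$$
\mathbb E[\|S\|;\|S\|>4r]\le4\tau(r).
$$
If $\|X\|\le2$ and $\|X'\|>8r$, then $\|S\|\ge\frac34\|X'\|>4r$. Also $\Pr(\|X\|\le2)\ge3/4$. By independence,
$$
\tfrac9{16}\,\mathbb E[\|X'\|;\|X'\|>8r]\le4\tau(r).
$$
The term involving $X$ is at most $\tau(r)$, and $64/9+1\le9$. ∎

**Lemma B.4 (One Step).** *There is an absolute constant $k_0$ with the following property. Let $k\ge k_0$, $r\ge1$ and $L\ge0$. Suppose that $\tau(r)\le2e^{-k}$ and $|h|\le e^{-k}$ on $B_L$. Then $|h|\le e^{-k/4}$ on $B_{L+\ell}$, where $\ell=k/(8000r)$.*

*Proof.* Put $R=8r$ and $\tau=\tau(r)$. Then $R\ell=k/1000$ and $\ell\le k$. Fix a unit vector $\theta$, and let $\mu,\nu$ be the laws of
$$
A=\langle\theta,X\rangle\mathbf 1\{\|X\|\le R\},\qquad A'=\langle\theta,X'\rangle\mathbf 1\{\|X'\|\le R\}.
$$

**Truncation error.** Let $E=\{\|X\|>R\}\cup\{\|X'\|>R\}$. By Lemma B.3, the probabilities of these two events sum to at most $9\tau/8$. Using independence for the cross terms,
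$$
\mathbb E[\|X\|+\|X'\|;E]\le9\tau+4\cdot\tfrac98\tau\le14\tau .
$$
For $|\psi|\le1$, the variables $(A'-A)\psi(A+A')$ and $\langle\theta,X'-X\rangle\psi(\langle\theta,S\rangle)$ agree outside $E$. Both are bounded by $\|X\|+\|X'\|$. By (1),
$$
D_1(\mu,\nu)\le\varepsilon+28\tau\le58e^{-k}.
$$
The entire function $g=\phi_\nu-\phi_\mu$ satisfies $|g(z)|\le2e^{R|\operatorname{Im}z|}$. For real $s$,
$$
|g(s)-h(s\theta)|\le2\cdot\tfrac98\tau\le5e^{-k}. \tag{5}
$$

**An interval of smallness.** Lemma B.2 gives $|g|\le232\pi k\,e^{-9k/10}$ on $[-\ell,\ell]$. The hypothesis and (5) give $|g|\le6e^{-k}$ on $[-L,L]$. If $k_0$ is large enough, it follows that
$$
|g|\le e^{-4k/5}\quad\text{on }[-L',L'],\qquad L'=\max\{L,\ell\}.
$$

**Extending the interval.** For $s_0=\pm(L'-\ell)$, consider
$$
H(\zeta)=g\big(s_0+\tfrac\ell2(\zeta+\zeta^{-1})\big).
$$
We have $|H|\le e^{-4k/5}$ on $|\zeta|=1$ and $|H|\le2e^{8R\ell}$ on $|\zeta|=16$. Hadamard's three-circles theorem gives
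$$
|H|\le\sqrt2\,e^{-2k/5+k/250}\quad\text{on }|\zeta|=4 .
$$
The image of this circle is an ellipse that surrounds $[s_0-2\ell,s_0+2\ell]$. By the maximum principle, the same bound holds for $g$ on that interval. It therefore holds on all of $[-L'-\ell,L'+\ell]$.

Adding the error (5) gives $|h(s\theta)|\le e^{-k/4}$ for $|s|\le L+\ell$, provided $k_0$ is large enough. Since $\theta$ was arbitrary, the lemma follows. ∎

**Lemma B.5 (All Scales).** *If $\Lambda=\Lambda_w(\varepsilon)\ge16k_0$, then $|h(\xi)|\le e^{-\Lambda/64}$ for $\|\xi\|\le10^{-5}\Lambda$.*

*Proof.* Put $m_j=4^{-j}n$, $k_j=m_j/2$ and $r_j=q(m_j)$. Let $J$ be the least index with $m_J\le\Lambda/2$. Since $n\ge\Lambda$, we have $J\ge1$ and $k_J>\Lambda/16\ge k_0$.

If $r_j<\infty$, right-continuity of the tail gives $\Pr(\|X\|>r_j)\le e^{-m_j}$. Hence $\tau(r_j)\le2e^{-k_j}$.

Start from $L=0$, where $h(0)=0$, and apply Lemma B.4 with $(k,r)=(k_j,r_j)$ for $j=1,\dots,J$. Skip any step with $r_j=\infty$. Each conclusion supplies the next hypothesis, because $k_{j+1}=k_j/4$. At the end,
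$$
|h|\le e^{-k_J/4}\le e^{-\Lambda/64}\quad\text{on the ball of radius }\ \frac1{8000}\sum_{j=1}^J\frac{k_j}{r_j}.
$$
By (3), $q\ge1$ and monotonicity,
$$
\frac\Lambda2\le\int_{m_J}^n\frac{ds}{q(s)}\le\sum_{j=1}^J\frac{3m_j}{q(m_j)}=6\sum_{j=1}^J\frac{k_j}{r_j}.
$$
So the radius is at least $\Lambda/96000$. ∎

### B.4 Proof of Theorem 3.2(a)

We may assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$ and using monotone convergence. Write $\Lambda=\Lambda_w(\varepsilon)$ and $\kappa=\Lambda/d$.

Lemma B.3 gives $W_1(P,Q)\le5$. It therefore suffices to prove $W_1(P,Q)=O(1/\kappa)$ when $\kappa$ exceeds a large absolute constant. In that range Lemma B.5 applies. We convert its conclusion by the usual Fourier smoothing method (see, e.g., Bobkov and Ledoux, 2019).

Let $Z$ be independent of $(X,X')$, with the density from Lemma B.1 for $w=0$. Then $\mathbb E\|Z\|\le8$, and its characteristic function is supported in $B_{16d}$. Put
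$$
a=10^{-5}\Lambda,\qquad\delta=\frac{16d}a=\frac{1.6\cdot10^6}\kappa .
$$
Let $u$ be the density of $X'+\delta Z$ minus the density of $X+\delta Z$. Its Fourier transform is supported in $B_a$ and bounded by $e^{-\Lambda/64}$. Thus
$$
\|u\|_\infty\le(2\pi)^{-d}\omega_da^de^{-\Lambda/64}.
$$
The triangle inequality and Kantorovich duality give
$$
W_1(P,Q)\le16\delta+\int\|x\|\,|u(x)|\,dx .
$$

Split the integral at $\|x\|=16\kappa$. Using $\omega_d^2\le(2\pi e/d)^d$, the inner part is at most
$$
16\kappa\Big(\frac{16e\kappa a}{d}\Big)^de^{-\Lambda/64}\le16\kappa\big(\kappa^2e^{-\kappa/64}\big)^d\le\frac1\kappa ,
$$
where the last step holds for all $d\ge1$ once $\kappa$ is large.

For the outer part, use
$$
\|x+y\|\,\mathbf 1\{\|x+y\|>16\kappa\}\le2\|x\|\,\mathbf 1\{\|x\|>8\kappa\}+2\|y\| .
$$
By Lemma B.3, this part is at most $18\tau(\kappa)+32\delta$. Finally, (3) and Chebyshev's inequality give $\tau(\kappa)\le e^{-\Lambda}+1/\kappa\le2/\kappa$. Every term is $O(1/\kappa)$ with an absolute constant. ∎

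### B.5 Proof of Theorem 3.2(b)

Let $\bar w=\min\{w,n\}$, extended by zero on $[0,1)$. It is finite everywhere, because it is nondecreasing and $\Lambda=\Lambda_w(\varepsilon)<\infty$. Let $p$ be the density from Lemma B.1 for $\bar w$, and put
$$
a=16(d+\Lambda),\qquad b=\frac d{8ea}<1,\qquad\Phi(x)=\|x\|^2e^{2\bar w(\|x\|/8)}.
$$

**Step 1: a family with pairwise zero flow.** By the Minkowski–Hlawka theorem, there is a lattice $\Gamma$ of covolume $\omega_d(4a)^d$ with no nonzero point in $B_{3a}$. The lattice
$$
\mathcal L=\{x:\langle x,\gamma\rangle\in2\pi\mathbb Z\text{ for all }\gamma\in\Gamma\}
$$
has covolume $\Delta=(2\pi)^d/(\omega_d(4a)^d)$. For $u\in\mathbb R^d/\mathcal L$, define
$$
\mu_u=\Delta\sum_{x\in u+\mathcal L}p(x)\,\delta_x .
$$
The decay of $p$ makes this a finite measure with a first moment, and justifies Poisson summation:
$$
\phi_{\mu_u}(\xi)=\sum_{\gamma\in\Gamma}e^{-i\langle\gamma,u\rangle}\phi_p(\xi+\gamma).
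$$
The summands are supported in balls of radius $a$ whose centres are more than $3a$ apart. Taking $\xi=0$ shows that $\mu_u$ is a probability measure.

Every $\xi$ has a neighbourhood that meets at most one of these balls. On it, $\phi_{\mu_u}$ and $\phi_{\mu_{u'}}$ are constant multiples of one function. Their Wronskian vanishes, so $(\mu_u,\mu_{u'})$ has zero flow for all $u,u'$.

**Step 2: two distant members with good tails.** Choose $u,u'$ independently and uniformly. The average of $\int\Phi\,d\mu_u$ is $\int\Phi p\le64$. Hence each of $\int\Phi\,d\mu_u$ and $\int\Phi\,d\mu_{u'}$ exceeds 320 with probability at most $1/5$. Moreover,
$$
\Pr\big(\operatorname{dist}(u-u',\mathcal L)<b\big)\le\frac{\omega_db^d}\Delta\le\Big(\frac{4eab}d\Big)^d=2^{-d}\le\frac12 .
$$
These three probabilities sum to less than 1. Fix $u,u'$ for which both integrals are at most 320 and the two supports are at distance at least $b$.

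**Step 3: smoothing and scaling.** Convolve both measures with the same smooth probability density supported in $B_{b/4}$. This multiplies the Wronskian by the square of its characteristic function, so zero flow persists.

For $\|y\|\le1$, considering $\|x\|\ge1$ and $\|x\|<1$ separately gives
$$
\|x+y\|^2e^{2\bar w(\|x+y\|/16)}\le4\Phi(x)+4 .
$$
Now divide both random vectors by 400. We obtain independent $X,X'$ with zero flow and smooth densities, whose supports are at distance at least $b/800$. Since $1284/400^2<1/100$,
$$
\mathbb E\big[\|X\|^2e^{2\bar w(\|X\|)}\big]\le\frac1{100},\qquad\mathbb E\big[\|X'\|^2e^{2\bar w(\|X'\|)}\big]\le\frac1{100}. \tag{6}
$$
In particular, both tails are at most $e^{-2\bar w(r)}/100$ for $r\ge1$. The separation $b/800$ is an absolute multiple of $d/(d+\Lambda)$.

**Step 4: truncation.** Let $R=q(n)$. If $R=\infty$, which includes the case $\varepsilon=0$, then $\bar w=w$ on $[1,\infty)$. The laws of $X$ and $X'$ are then the required pair.

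Otherwise, let $P$ and $Q$ be these laws conditioned on $B_R$. Conditioning multiplies each density by at most $100/99$ and only shrinks the supports. For $1\le r<R$ we have $\bar w(r)=w(r)$, and for $r\ge R$ the new tails are zero. Thus $P,Q\in\mathcal P_w$.

Let $M=\max\{\|X\|,\|X'\|\}$. Beyond radius $R$ we have $\bar w=n$, so (6) gives
$$
\mathbb E[M^2;M>R]\le\varepsilon^2/50,\qquad\Pr(M\le R)\ge49/50 .
$$
For $\|\psi\|\le1$, zero flow of $(X,X')$ gives
$$
\mathbb E[\langle X'-X,\psi(S)\rangle;M\le R]=-\mathbb E[\langle X'-X,\psi(S)\rangle;M>R]\le\frac2R\,\mathbb E[M^2;M>R].
$$
By (1), $D_1(P,Q)\le2\varepsilon^2/(49R)$. The velocity between $P$ and $Q$ is bounded by $2R$, so
$$
D_2(P,Q)^2\le2R\,D_1(P,Q)\le\varepsilon^2 .\qquad∎
$$

### B.6 Proof of Corollary 3.3

If all the integrals diverge, then for each $j$ at least one of the coordinate directions $\pm e_j$ is thin. Hence $V_P=\mathbb R^d$, and Theorem 3.1 applies.

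If the $j$th integral converges, apply Theorem 3.2(b) in dimension one with $\varepsilon=0$ and $w=w_j^++w_j^-$. Place the two resulting laws on the $j$th coordinate axis. They are distinct, satisfy all the tail bounds, and have zero flow. ∎

### B.7 Proof of Theorem 4.1

We first pass from marginal tails to conditional tails. Let $A$ be a real measurable function of $X$, and put $G(a)=\Pr(A\ge a)$. Since $\Pr(G(A)\le s)\le s$ for $s\in[0,1]$, we have $\mathbb E\,G(A)^{-1/2}\le2$. Define $K_y=\int G(A)^{-1/2}dP_y$, so that $\mathbb EK_Y\le2$.

On $\{A>r\}$ we have $G(A)\le\Pr(A>r)$. Hence, whenever $K_y<\infty$,
$$
P_y(A>r)\le K_y\Pr(A>r)^{1/2}\quad\text{for all }r. \tag{7}
$$

**Part (a).** Sufficiency implies $\mathcal E(f)=0$ by exchangeability. Conversely, choose a basis of directions that are thin for the law of $X$. By (7) with $A=\langle\theta,X\rangle$, each basis vector $\theta$ is thin for almost every $P_y$. If $\mathcal E(f)=0$, Theorem 3.1 gives $P_Y=Q_Y$ almost surely.

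**Part (b).** Write $\Lambda=\Lambda_w(\varepsilon)$. If $\Lambda=\infty$, then $\varepsilon=0$ and every direction is thin, so part (a) applies. Otherwise use (7) with $A=\|X\|$. Call $y$ *good* if
$$
K_y\le e^{\Lambda/4}\quad\text{and}\quad D_1(P_y,Q_y)\le\sqrt\varepsilon .
$$
By Markov's inequality and (3), $Y$ fails to be good with probability at most $2e^{-\Lambda/4}+\sqrt\varepsilon\le3e^{-\Lambda/4}$.

Put $M_y=(1+\int\|x\|^2dP_y)^{1/2}$, so that $M_y\ge1$ and $\mathbb EM_Y\le\sqrt2$. For good $y$, rescale both conditional laws by $1/M_y$. The rescaled pair has $D_1\le\sqrt\varepsilon$. By (7), its first law belongs to $\mathcal P_{w'}$, where $w'=\max\{w/2-\Lambda/4,0\}$. Moreover,
$$
\Lambda_{w'}(\sqrt\varepsilon)\ge\int_1^\infty\Big(\tfrac12\min\{w(r),n\}-\tfrac\Lambda4\Big)\frac{dr}{r^2}=\frac\Lambda4 .
$$
Theorem 3.2(a) therefore gives $W_1(P_y,Q_y)\le4CM_y\,d/(d+\Lambda)$ for good $y$.

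Both $P_Y$ and $Q_Y$ average to the law of $X$, so $\mathbb E\,W_1(P_Y,Q_Y)^2\le4$. By Cauchy–Schwarz, the remaining values of $y$ contribute at most $2\sqrt3\,e^{-\Lambda/8}$. This is at most an absolute multiple of $1/(1+\Lambda)\le d/(d+\Lambda)$.

**Part (c).** Take $P,Q$ from Theorem 3.2(b). Let $Y$ be a fair bit, with $P_0=P$ and $P_1=Q$. The law of $X$ is $(P+Q)/2\in\mathcal P_w$, and $X$ determines $Y$ because the supports are disjoint.

For the constant encoder, $Q_y=(P+Q)/2$. Kantorovich duality gives $W_1(P_y,Q_y)=W_1(P,Q)/2$. Conditioning additionally on the mixture component of the second endpoint, Jensen's inequality gives
$$
D_2(P_y,Q_y)^2\le\tfrac12D_2(P_y,P_y)^2+\tfrac12D_2(P,Q)^2\le\varepsilon^2 .\qquad∎
$$
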